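# Order containment is not necessary for order-Lipschitz stability of efficient points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk (2003) derived upper order-Lipschitz continuity of efficient points from a linear rate of order containment. For weakly compact sets in a Banach lattice whose cone has interior points, such a rate is also necessary for stability under all order-Lipschitz perturbations. We show that this converse fails in $l^2$. We construct a weakly compact convex set which is stable under every order-Lipschitz perturbation, but has the order containment property for no nonzero vector. For compact convex sets in Euclidean $\mathbb R^n$, ordered by the orthant, a quantitative converse holds with a loss of at most $O(\log n)$, and the loss cannot be made independent of $n$.

**Keywords:** vector optimization, stability, order-Lipschitz multifunctions, order containment, digraphs of large girth.

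## 1. Introduction

Upper Lipschitz and Hölder estimates for efficient points can be derived from containment conditions, which say that points far from the efficient set are dominated with a definite margin, see Bednarczuk (2002a, 2002b). To treat cones with empty interior, Bednarczuk (2003), building on Papageorgiou (1983), measured perturbations and margins by multiples of a vector $\ell$ of the ordering cone. Her Theorem 4.1 concerns a multifunction $\Gamma$ which is order-Lipschitz at $u_0$ with constant $\ell$. If the rate of $\ell$-order containment of $\Gamma(u_0)$ is at least linear and a weak compactness assumption holds, then the efficient points of $\Gamma(u)$ are upper order-Lipschitz at $u_0$.

We ask whether this theorem can be improved to a characterization. Suppose that its conclusion holds for *every* order-Lipschitz perturbation of a set $A$. Must $A$ have a linear rate of order containment, at least for a well chosen $\ell$? We know of no earlier result on this question.

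There are two reasons to expect a positive answer for weakly compact sets in Banach lattices. First, it is positive when the cone has interior points (Corollary 2.1). Second, stability assigns to each constant $\ell$ of the perturbation a constant $S\ell$ for the efficient points, while linear containment asks for $S\ell\le C\ell$. If $S$ is monotone, sublinear and bounded, the iteration $\ell=\sum_{s\ge 0}(2\|S\|)^{-s}S^s\ell_0$ of Rubio de Francia (1984) produces such a vector above any given $\ell_0$.

In Theorem 4.1 we show that the answer is nevertheless negative. A weakly compact convex subset of $l^2$ can be stable, with $\|S\ell\|\le 61\|\ell\|$, and fail order containment, at any rate, for every $\ell\ne0$. Theorem 4.2 bounds the corresponding loss in $\mathbb R^n$ by a logarithm and shows that it is unbounded.

The proofs use the digraphs by which Anbalagan et al. (2015), relying on Haight (1973), disproved a conjecture of Daskalakis, Mehta and Papadimitriou (2009). This tool is unavoidable in finite dimensions, since any examples as in Theorem 4.2(ii) yield such digraphs (Remark 1). For a weakly compact convex counterexample in $l^2$ concerning a different property, the density of positively supported efficient points, see Daniilidis, De Bernardi and Miglierina (2024).

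In what follows $U$ is a normed space and $Y$ is a Banach lattice with positive cone $\mathcal K$ and closed unit ball $B_Y$. We write $[-m,m]=\{y \mid |y|\le m\}$, and $\mathrm{Eff}(A)$ and $\mathrm{Max}(A)$ for the sets of minimal and maximal points of $A$. The spaces $l^2$ and $\mathbb R^n$ carry the Euclidean norm and the coordinatewise order.

## 2. Order-stable sets

We first recall the notions of Bednarczuk (2003). A multifunction $\Gamma:U\rightrightarrows Y$ is *upper order-Lipschitz* at $u_0$ with constant $\ell\in\mathcal K$ if
$$\Gamma(u)\subset\Gamma(u_0)+\|u-u_0\|\,[-\ell,\ell]\quad\text{for all } u \text{ near } u_0 .$$
We call it *order-Lipschitz* at $u_0$ if this also holds with $\Gamma(u)$ and $\Gamma(u_0)$ interchanged. Put $\mathcal M(u)=\mathrm{Eff}(\Gamma(u))$.

Let $0\neq\ell\in\mathcal K$ and $\varepsilon>0$. The *rate of order containment* $\delta^\ell_A(\varepsilon)$ is the supremum of those $\delta>0$ for which
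$$A\setminus(\mathrm{Eff}(A)+\varepsilon[-\ell,\ell])\subset \mathrm{Eff}(A)+\delta\ell+\mathcal K,$$
and is $0$ if there are none. The set $A$ has the *$\ell$-order containment property*, $\ell$-(OCP), if $\delta_A^\ell(\varepsilon)>0$ for all $\varepsilon>0$.

For $k\in\mathcal K$ consider the set of approximately efficient points (cf. Kutateladze, 1979)
$$E_A(k)=\{y\in A\mid y-k\notin A+\mathcal K\}.$$
It increases with $k$. We shall study the inclusion
$$E_A(t\ell)\subset \mathrm{Eff}(A)+\varepsilon[-m,m]. \tag{1}$$
For $m=\ell$ it holds whenever $0<t<\delta_A^\ell(\varepsilon)$. Conversely, if $A$ is weakly compact, then $A\subset\mathrm{Eff}(A)+\mathcal K$ by Zorn's lemma, so (1) with $m=\ell$ gives $\delta_A^\ell(\varepsilon)\ge t$.

**Definition 2.1** *Let $A\subset Y$ be nonempty and bounded.*

*(i) $A$ is* order-stable *if $\mathcal M$ is upper order-Lipschitz at $u_0$ for every $U$ and every $\Gamma:U\rightrightarrows Y$ which is order-Lipschitz at $u_0$ and has $\Gamma(u_0)=A$.*

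*(ii) A pair $(\ell,m)\in\mathcal K\times\mathcal K$ is* admissible *if (1) holds with $\varepsilon=t$ for all small $t>0$.*

*(iii) $A$ is* $\Lambda$-stable*, where $\Lambda>0$, if for every $\ell\in\mathcal K$ there is an admissible pair $(\ell,m)$ with $\|m\|\le\Lambda\|\ell\|$.*

If $A$ is convex, averaging gives $E_A(k_1+\dots+k_p)\subset\bigcup_s E_A(pk_s)$. Hence, for convex $A$,
$$(k_s,m)\text{ admissible for } s=1,\dots,p\quad\Longrightarrow\quad (k_1+\dots+k_p,\,pm)\text{ admissible}. \tag{2}$$

Part (i) of the next proposition is the argument of Bednarczuk (2003), written for two vectors.

**Proposition 2.1** *Let $A\subset Y$ be nonempty and bounded.*

*(i) If $(\ell,m)$ is admissible, $\Gamma(u_0)=A$, and $\Gamma$ is order-Lipschitz at $u_0$ with constant $\ell$, then $\mathcal M$ is upper order-Lipschitz at $u_0$ with constant $\ell+3m$.*

*(ii) $A$ is order-stable if and only if for every $\ell\in\mathcal K$ there is an admissible pair $(\ell,m)$.*

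*Proof.* (i) We may assume that $\ell\ne0$. Let $s=\|u-u_0\|>0$ be small, let $z\in\mathcal M(u)$, and take $y\in A$ with $|z-y|\le s\ell$. If some $y'\in A$ satisfied $y'\le y-3s\ell$, there would be $z'\in\Gamma(u)$ with $z'\le y'+s\ell\le z-s\ell$, contrary to the efficiency of $z$. Thus
$$\mathcal M(u)\subset E_A(3s\ell)+s[-\ell,\ell], \tag{3}$$
and (i) follows.

(ii) Sufficiency follows from (i). For necessity, fix $\ell$ and take $U=Y\times\mathbb R$ with the sum norm and $u_0=0$. Put
$$\Gamma(ty,t)=A\cup\{y-t\ell\}\quad\text{for } y\in A,\ t>0,$$
and $\Gamma(u)=A$ for all other $u$. Then $\Gamma$ is order-Lipschitz at $0$, so $\mathcal M$ is upper order-Lipschitz with some constant $m'$. If $y\in E_A(t\ell)$, then $y-t\ell\in\mathcal M(ty,t)$. Hence $(\ell,\ell+bm')$ is admissible, where $b=1+\sup_{y\in A}\|y\|$. ■

**Corollary 2.1** *Let $\ell\in\mathrm{int}\,\mathcal K$. A nonempty weakly compact set $A$ is order-stable if and only if $\delta_A^\ell(\varepsilon)\ge c\varepsilon$ for some $c>0$ and all small $\varepsilon$.*

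*Proof.* Every vector is below a multiple of $\ell$. So both conditions say that $(\ell,C\ell)$ is admissible for some $C>0$. ■

When $\mathrm{int}\,\mathcal K=\emptyset$, nontrivial order-stable sets have to be large. Recall that $A$ is *almost order bounded* if for each $\rho>0$ there is $g\in\mathcal K$ with $A\subset[-g,g]+\rho B_Y$. Compact sets and order bounded sets have this property.

**Proposition 2.2** *Let $A$ be order-stable. Then $A\setminus\mathrm{cl}\,\mathrm{Eff}(A)\subset\mathrm{int}(A+\mathcal K)$. If, moreover, $\mathrm{int}\,\mathcal K=\emptyset$ and $A$ is almost order bounded, then $\mathrm{Eff}(A)$ is dense in $A$.*

*Proof.* Let $y\in A\setminus\mathrm{int}(A+\mathcal K)$. Choose $z_s$ with $\|z_s\|\le4^{-s}$ and $y+z_s\notin A+\mathcal K$, and put $\ell=\sum_s2^s|z_s|$. Then $y\in E_A(2^{-s}\ell)$ for all $s$. By Proposition 2.1, $y\in\mathrm{cl}\,\mathrm{Eff}(A)$.

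Now let $A$ be almost order bounded and suppose that $y+2\rho B_Y\subset A+\mathcal K$ for some $y$ and $\rho>0$. With $g$ as above and $e=y+g$ we get $2\rho B_Y\subset-e+\rho B_Y+\mathcal K$. By iteration,
$$2\rho B_Y\subset-(2-2^{-s})e+2^{-s}\rho B_Y+\mathcal K\quad\text{for all } s\geq 0 .$$
Since $\mathcal K$ is closed, $2e\in\mathrm{int}\,\mathcal K$. So if $\mathrm{int}\,\mathcal K$ is empty, then $\mathrm{int}(A+\mathcal K)$ is empty too. ■

## 3. Convex sets with prescribed admissible pairs

We now construct convex sets whose admissible pairs are governed by a given system of inequalities.

Let $I$ be a nonempty, at most countable set, and let $N$ be $\{1,2,\dots\}$ or a nonempty finite initial segment of it. In this section
$$Y=l^2(I)\oplus l^2(N)\oplus l^2(N\times I)\oplus\mathbb R^2 .$$
The coordinate functionals of the four summands are $x_j$; $\mu_i$; $w_{ij}$; $h_1,h_2$. The corresponding unit vectors are $e_j$; $f_i$; $g_{ij}$; $d_1,d_2$. Put $h=h_1+h_2$, and let $P$ be the orthogonal projection onto the first three summands.

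**Definition 3.1** *A* test *is an inequality*
$$\langle\theta,\ell\rangle\le\max_{j\in J}\varphi_j\,x_j(m)$$
*for pairs $(\ell,m)\in\mathcal K\times\mathcal K$. Here $J\subset I$ is finite and nonempty, $\varphi_j>0$, and $\theta\in\mathcal K$ has finite support and is orthogonal to all $e_j$, $j\in J$, and to at least one of $d_1,d_2$.*

We multiply each test, once and for all, by a positive number so that
$$\|\theta\|\le\frac1{50|J|},\qquad \varphi_j\le\frac1{50}. \tag{4}$$
A list of tests $(\theta_i,J_i,(\varphi_{ij})_j)$, $i\in N$, is called *proper* if each $\theta_i$ is also orthogonal to $f_i$ and to all $g_{ij}$, $j\in J_i$.

Fix a proper list. Below, a pair of indices $(i,j)$ always has $i\in N$ and $j\in J_i$. Choose $d(i)\in\{d_1,d_2\}$ orthogonal to $\theta_i$, and choose $a\in Y$ with all coordinates positive and $\|a\|\le1/50$. Put
$$\rho_i=\frac1{|J_i|},\qquad \Phi_i(m)=\max_{j\in J_i}\varphi_{ij}x_j(m),$$
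$$c_i=10f_i+10d(i),\qquad\alpha_i(y)=2^{-i}\langle a,y-c_i\rangle .$$
Define the affine functions
$$\begin{aligned}
\sigma_0(y)&=11-h(y)-\langle a,y\rangle,\\
\sigma_{ij}(y)&=10-\mu_i(y)-w_{ij}(y)-\varphi_{ij}x_j(y)-\alpha_i(y),\\
\lambda_{ij}(y)&=\rho_i(10-\mu_i(y))+w_{ij}(y)+\varphi_{ij}x_j(y)-\langle\theta_i,y\rangle .
\end{aligned}$$
Let $\sigma$ be the infimum of $\sigma_0$ and all the $\sigma_{ij}$. It is a finite Lipschitz function. The *set associated with the list* is $A=-Z$, where
$$W=\{y\in\mathcal K\mid \|Py\|\le h(y),\ \lambda_{ij}(y)\ge0\text{ for all }(i,j)\},$$
$$Z=\{y\in W\mid\sigma(y)\ge0\}.$$
Thus $\mathrm{Eff}(A)=-\mathrm{Max}(Z)$, and $-y\in E_A(k)$ means that $y\in Z$ and $y+k\notin Z-\mathcal K$.

The construction rests on the fact that the sum
$$\tau_i(y):=\sigma_{ij}(y)+\lambda_{ij}(y)=(1+\rho_i)(10-\mu_i(y))-\langle\theta_i,y\rangle-\alpha_i(y)$$
does not depend on $j$. On $Z$ we have $0\le\sigma_{ij}\le\tau_i$. A point at which $\tau_i$ is small is therefore close to all the faces $\sigma_{ij}=0$, $j\in J_i$, and we may choose which of them to move to. This choice produces the maximum in the test.

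For $y\in Z$ we have
$$\|Py\|\le h(y)\le 11,\qquad\|y\|\le16,\qquad\varphi_{ij}x_j(y)\le\tfrac14,\qquad|\alpha_i(y)|\le\tfrac14. \tag{5}$$
The set $Z$ contains $0$ and is closed, convex and bounded, hence weakly compact. By (4),
$$y\in\mathcal K,\quad\|y\|\le50,\quad\mu_i(y)\le9\quad\Longrightarrow\quad\lambda_{ij}(y)\ge0 . \tag{6}$$

Call $i$ *leading* for $y$ if $\mu_{i'}(y)\le9$ for all $i'\ne i$. Since $2\cdot9^2>12^2$, every $y$ with $\|Py\|\le12$ has a leading index. Moreover,
$$y\in Z,\quad\sigma_{ij}(y)\le\tfrac12\quad\Longrightarrow\quad i\text{ is leading for }y. \tag{7}$$
Indeed, (5) gives $\mu_i(y)+w_{ij}(y)\ge9$, so $\mu_{i'}(y)^2\le121-81/2<81$ for $i'\neq i$.

**Lemma 3.1** *(i) A point $y\in Z$ is maximal if and only if $\sigma(y)=0$. In that case one of the functions $\sigma_0,\sigma_{ij}$ vanishes at $y$.*

*(ii) Let $i$ be leading for $y\in Z$. Let $v\in\mathcal K$ be a linear combination of $f_i$, $d(i)$ and $e_j,g_{ij}$, $j\in J_i$, such that*
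$$\|v\|\le1,\qquad\|Pv\|\le h(v),\qquad w_{ij}(v)\ge\rho_i\mu_i(v)\quad(j\in J_i).$$
*If $\sigma(y+v)\le0$, then $y+sv\in\mathrm{Max}(Z)$ for some $s\in[0,1]$.*

*Proof.* For $y$ and $v$ as in (ii), the segment from $y$ to $y+v$ lies in $W$, whatever the sign of $\sigma(y+v)$. Indeed, the norm constraint is preserved. The functions $\lambda_{ij}$ do not decrease along the segment, because $\langle\theta_i,v\rangle=0$. The functions $\lambda_{i'j}$ with $i'\ne i$ stay nonnegative by (6).

If $\sigma(y)>0$, take a leading index $i$ and $v=d(i)$. Then $y+sv\in Z$ for small $s>0$, so $y$ is not maximal.

Let $\sigma(y)=0$. Since $\mu_i(y)$ and $w_{ij}(y)$ are square summable, (5) shows that $\sigma_{ij}(y)\ge9$ for all but finitely many pairs. Hence one of $\sigma_0,\sigma_{ij}$ vanishes at $y$. By the choice of $a$, all these functions are strictly decreasing for the order of $Y$, so $y$ is maximal. This proves (i). Part (ii) follows from the continuity of $\sigma$ on the segment. ■

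**Lemma 3.2** *Let $y\in Z$, $k\in\mathcal K$, $\|k\|\le1$ and $y+k\notin Z-\mathcal K$. Then at least one of the following holds:*

*(a) $\sigma_0(y)<5\|k\|$;*

*(b) $\sigma_{ij}(y)<\mu_i(k)+w_{ij}(k)+\varphi_{ij}x_j(k)+2^{-i}\|k\|$ for some $(i,j)$;*

*(c) $\tau_i(y)<2\mu_i(k)+\langle\theta_i,k\rangle+2^{-i}\|k\|$ for some $i$.*

*Proof.* Suppose that all three fail. Let $i$ be leading for $y+k$. For $j\in J_i$ put $\omega_j=\max\{0,-\lambda_{ij}(y+k)\}$. Since $\lambda_{ij}(y)\ge0$,
$$\omega_j\le\rho_i\mu_i(k)+\langle\theta_i,k\rangle\le2\rho_i\|k\| .$$
Define
$$z=y+k+\sum_{j\in J_i}\omega_jg_{ij}+3\|k\|\,d(i).$$
Then $\|P(z-y)\|\le3\|k\|\le h(z-y)$ and $\|z-y\|\le6\|k\|$. Also $\lambda_{ij}(z)=\lambda_{ij}(y+k)+\omega_j\ge0$, and $\lambda_{i'j}(z)\ge0$ for $i'\ne i$ by (6). So $z\in W$.

Since (a) fails,
$$\sigma_0(z)\ge\sigma_0(y)-\left(\sqrt2+3+\tfrac6{50}\right)\|k\|\ge0 .$$
Take any pair $(i',j)$, and note that $\alpha_{i'}(z)-\alpha_{i'}(y)\le2^{-i'}\|k\|$. If $w_{i'j}(z)=w_{i'j}(y+k)$, then $\sigma_{i'j}(z)\ge0$ because (b) fails. Otherwise $i'=i$ and $\omega_j>0$, so $\lambda_{ij}(z)=0$. Since $\langle\theta_i,z\rangle=\langle\theta_i,y+k\rangle$ and (c) fails,
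$$\sigma_{ij}(z)=\tau_i(z)\ge\tau_i(y)-2\mu_i(k)-\langle\theta_i,k\rangle-2^{-i}\|k\|\ge0 .$$
Thus $z\in Z$ and $z\ge y+k$, a contradiction. ■

**Proposition 3.1** *If $(\ell,m)$ satisfies all tests of the list, then $A$ has an admissible pair $(\ell,\hat m)$ with $\|\hat m\|\le2\|m\|+16\|\ell\|$.*

*Proof.* Put $b_i=2\mu_i(\ell)+2^{-i}\|\ell\|$ and $\gamma=\|m\|+8\|\ell\|$. Define $\hat m$ by
$$x_j(\hat m)=x_j(\ell+m)\ \ (j\in I),\qquad\mu_i(\hat m)=b_i,$$
$$w_{ij}(\hat m)=w_{ij}(\ell)+\rho_ib_i\ \ (j\in J_i),\qquad h_1(\hat m)=h_2(\hat m)=\gamma,$$
the other coordinates being zero. The families $(b_i)_i$ and $(\rho_ib_i)_{(i,j)}$ have norm at most $3\|\ell\|$. Hence $\|P\hat m\|\le\gamma$ and $\|\hat m\|\le2\gamma$.

Let $t>0$, $t\|\hat m\|\le1/6$, $y\in Z$ and $y+t\ell\notin Z-\mathcal K$. We apply Lemma 3.2 with $k=t\ell$.

In case (a), take a leading index $i$ for $y$ and put $v=t\gamma\,d(i)$. Then $\sigma_0(y+v)<0$.

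In cases (b) and (c) there is a pair $(i,j)$ with
$$\sigma_{ij}(y)<t\big(\mu_i(\hat m)+w_{ij}(\hat m)+\varphi_{ij}x_j(\hat m)\big)\le\tfrac12 .$$
This is immediate in case (b). In case (c), choose $j\in J_i$ with $\langle\theta_i,\ell\rangle\le\varphi_{ij}x_j(m)$ and use $\sigma_{ij}(y)\le\tau_i(y)$. By (7), $i$ is leading for $y$. Let $v$ be the projection of $t\hat m$ onto the span of $f_i$, $d(i)$ and $e_{j'},g_{ij'}$, $j'\in J_i$. Then $\sigma_{ij}(y+v)<0$.

In all cases $0\le v\le t\hat m$ and Lemma 3.1(ii) applies. Hence $y\in\mathrm{Max}(Z)+t[-\hat m,\hat m]$. ■

For the opposite direction put
$$\pi_i(m)=\mu_i(m)+\max_{j\in J_i}w_{ij}(m)+2^{-i}\|m\|,\qquad\text{so that}\quad\sum_i\pi_i(m)^2\le9\|m\|^2. \tag{8}$$

**Proposition 3.2** *Let $\ell,m\in\mathcal K$, $t,\varepsilon>0$ and $\varepsilon\|m\|\le1/4$. If (1) holds, then*
$$t\langle\theta_i,\ell\rangle\le3\varepsilon\big(\Phi_i(m)+\pi_i(m)\big)\quad\text{for all } i\in N .$$

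*Proof.* Suppose that this fails for some $i$. Put $Q=\Phi_i(m)+\pi_i(m)$. Since $Q\le3\|m\|$, we can choose $r$ with
$$\varepsilon Q<r<\min\{1,\ t\langle\theta_i,\ell\rangle/3\}.$$
Let $y=c_i-rf_i$. Then $\langle\theta_i,y\rangle=0$ and $-r\le\alpha_i(y)\le0$. Consequently,
$$\lambda_{ij}(y)=\rho_ir,\qquad\sigma_{ij}(y)\ge r,\qquad\tau_i(y)\le3r .$$
Together with (6) and $\|Py\|\le10=h(y)$, this gives $y\in W$.

Let $|z-y|\le\varepsilon m$. Then $\|z-y\|\le1/4$ and $\|z\|\le15$, so
$$\sigma_0(z)\ge1-\tfrac{\sqrt2}4-\tfrac3{10}>0,\qquad\sigma_{ij}(z)\ge r-\varepsilon Q>0,$$
$$\sigma_{i'j}(z)\ge10-\tfrac34-\tfrac3{10}>0\quad(i'\ne i).$$
Taking $z=y$ shows that $y\in Z$. By Lemma 3.1(i), $y\notin\mathrm{Max}(Z)+\varepsilon[-m,m]$.

The function $\tau_i$ is decreasing and nonnegative on $Z$, hence nonnegative on $Z-\mathcal K$. But $\tau_i(y+t\ell)\le3r-t\langle\theta_i,\ell\rangle<0$. Thus $-y\in E_A(t\ell)$, which contradicts (1). ■

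Now let $N=\{1,2,\dots\}$. Consider a countable family of tests, one of which has $\theta\in l^2(I)$. List the family so that each test occurs infinitely often, and replace every entry which violates properness by that particular test. Since the vectors $\theta$ have finite supports, each test still occurs infinitely often. We say that the set associated with the resulting list *realizes* the family. As $\pi_i(m)\to0$, Proposition 3.2 has the following consequence.

**Corollary 3.1** *Let $A$ realize a family of tests. If (1) holds with $t,\varepsilon>0$ and $\varepsilon\|m\|\le1/4$, then $(t\ell,3\varepsilon m)$ satisfies every test of the family.*

**Example 3.1** Every set $A$ constructed above satisfies
$$E_A(k)\subset\mathrm{Eff}(A)+5\|k\|B_Y\quad\text{for } k\in\mathcal K,\ \|k\|\le1/6 .$$
Indeed, if $-y\in E_A(k)$, Lemma 3.2 gives $\sigma_0(y)<5\|k\|$ or $\sigma_{ij}(y)<3\|k\|$ for some $(i,j)$. Lemma 3.1(ii) then applies with $v=5\|k\|d(i)$, where $i$ is leading, or with $v=3\|k\|(g_{ij}+d(i))$, respectively. By (3), $\mathcal M$ is upper Lipschitz in norm under every order-Lipschitz perturbation.

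This does not imply order-stability. Let $I=\{0,1,\dots\}$ and let $A$ realize the tests $x_0(\ell)\le x_j(m)$, $j\ge1$. An admissible pair $(e_0,m)$ would have $x_j(m)\ge1/3$ for all $j\ge1$, which is impossible.

## 4. Order-stability without order containment

We need tests which can always be satisfied by some $m$ of norm comparable to $\|\ell\|$, but not by a fixed multiple of $\ell$. They come from the following result, which is Theorem 4.4 of Anbalagan et al. (2015) with the arcs reversed.

**(D)** *For every integer $q\geq1$ there is a finite nonempty digraph with no directed cycle of length at most $q$, in which every set of at most $q$ vertices has a common out-neighbour.*

Loops count as cycles of length one. We write $p\to j$ for an arc from $p$ to $j$.

**Lemma 4.1** *For every integer $R\ge1$ there are a finite nonempty set $V_R$ and a finite family $\mathcal F_R$ of pairs $(\theta,\varphi)\in\mathbb R_+^{V_R}\times(0,\infty)^{V_R}$ such that, for every $x\in\mathbb R_+^{V_R}$:*

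*(i) there is $j\in V_R$ such that $\langle\theta,x\rangle\le\varphi_j\|x\|$ for all $(\theta,\varphi)\in\mathcal F_R$;*

*(ii) there is $(\theta,\varphi)\in\mathcal F_R$ such that $\langle\theta,x\rangle\ge\frac R3\max_j\varphi_jx_j$.*

*Proof.* Let $V_R$ be the vertex set of a digraph given by (D) for $q=16^R$. Let $\theta$ run through the nonzero vectors with nonnegative integer entries and $\|\theta\|_1\le q$. Pair $\theta$ with the vector
$$\varphi_j=\Big(\sum_{p\to j}\theta_p^2\Big)^{1/2}+4^{-R}\|\theta\|_1 .$$

(i) At most $q$ vertices $p$ satisfy $x_p>4^{-R}\|x\|$. Let $j$ be a common out-neighbour of these vertices. By the Cauchy–Schwarz inequality they contribute at most $(\sum_{p\to j}\theta_p^2)^{1/2}\|x\|$ to $\langle\theta,x\rangle$. The other vertices contribute at most $4^{-R}\|\theta\|_1\|x\|$.

(ii) We may assume that $\max_px_p=1$. Let $H=\{p\mid x_p\ge2^{-R}\}$.

If $|H|\ge q$, let $\theta$ be the indicator of $q$ points of $H$. Then $\langle\theta,x\rangle\ge8^R$ and $\varphi_jx_j\le2\cdot4^R$ for all $j$. This suffices, because $2^{R-1}\ge R/3$.

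If $|H|<q$, then $H$ contains no directed cycle. Order it linearly so that all arcs inside $H$ go forward. For $s=0,\dots,R$, let $p_s$ be the last vertex $p\in H$ with $x_p\ge2^{-s}$; these vertices need not be distinct. Put
$$\theta=\sum_{s=0}^R2^se_{p_s}.$$
Then $\|\theta\|_1<2^{R+1}\le q$ and $\langle\theta,x\rangle\ge R+1$.

If $p_s\to j$, then either $j\notin H$ or $j$ comes after $p_s$. In both cases $2^sx_j<1$. Summing a geometric progression gives, for every $j$,
$$\varphi_jx_j\le\sum_{s:\,p_s\to j}2^sx_j+2^{1-R}\le3 .$$
This proves (ii). ■

**Theorem 4.1** *There is a nonempty weakly compact convex set $A\subset l^2$ with the following properties.*

*(i) $A$ is $20$-stable. In particular, whenever $\Gamma(u_0)=A$ and $\Gamma$ is order-Lipschitz at $u_0$ with constant $\ell$, the multifunction $\mathcal M$ is upper order-Lipschitz at $u_0$ with a constant of norm at most $61\|\ell\|$.*

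*(ii) $A$ fails $\ell$-(OCP) for every nonzero $\ell\in l^2_+$. More precisely, $\delta_A^\ell(\varepsilon)=0$ for $0<\varepsilon\le1/(4\|\ell\|)$.*

*Proof.* Let $V_R'=\{j'\mid j\in V_R\}$ be a copy of $V_R$, and let $I$ be the disjoint union of all $V_R$ and $V_R'$, $R\ge1$. With $N=\{1,2,\dots\}$, the space $Y$ of Section 3 is $l^2$ up to a relabelling of coordinates.

Fix a vertex $j_R\in V_R$ for each $R$, and write $\ell^R=(x_j(\ell))_{j\in V_R}$. Let $A$ realize the following tests, for all $R\ge1$:
$$\langle\theta,\ell^R\rangle\le\max_{j\in V_R}\varphi_j\,x_{j'}(m),\qquad(\theta,\varphi)\in\mathcal F_R, \tag{9}$$
$$x_{j'}(\ell)\le x_j(m),\qquad j\in V_R, \tag{10}$$
$$\zeta(\ell)\le2^Rx_{j_R}(m). \tag{11}$$
In (11), $\zeta$ runs through all coordinate functionals of $Y$ other than $x_{j_R}$. Each of these inequalities meets the requirements of Definition 3.1.

(i) Given $\ell\in\mathcal K$, let $j(R)$ be the vertex which Lemma 4.1(i) provides for $\ell^R$. Put
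$$m=\sum_R\Big(\|\ell^R\|\,e_{j(R)'}+\sum_{j\in V_R}x_{j'}(\ell)\,e_j\Big)+\|\ell\|\sum_R2^{-R}e_{j_R}.$$
The pair $(\ell,m)$ satisfies (9)–(11). Each of the two terms has norm at most $\|\ell\|$. By Proposition 3.1 there is an admissible pair $(\ell,\hat m)$ with $\|\hat m\|\le20\|\ell\|$. The assertion about $\mathcal M$ follows from Proposition 2.1(i).

(ii) Suppose that $\ell\ne0$, $\varepsilon\|\ell\|\le1/4$ and $0<t<\delta_A^\ell(\varepsilon)$. Then (1) holds with $m=\ell$. By Corollary 3.1, the pair $(\ell,C\ell)$ with $C=3\varepsilon/t$ satisfies (9)–(11).

Since $\ell\ne0$, (11) forces $x_{j_R}(\ell)>0$ for every $R$. By (9) and (10),
$$\langle\theta,\ell^R\rangle\le C^2\max_{j\in V_R}\varphi_jx_j(\ell)\quad\text{for all }(\theta,\varphi)\in\mathcal F_R ,$$
and the maximum is positive. Lemma 4.1(ii) now gives $R\le3C^2$ for every $R$, a contradiction. ■

In $\mathbb R^n$, Corollary 2.1 provides a linear rate but does not control its slope. The next theorem compares the slope with the stability constant. Its first part is a truncated form of the iteration of Rubio de Francia.

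**Theorem 4.2** *(i) Let $A\subset\mathbb R^n$ be compact, convex and $\Lambda$-stable, and let $\ell_0\in\mathbb R^n_+$ be a unit vector. There is $\ell\ge\ell_0$ with $\|\ell\|\le4$ such that*
$$\delta_A^\ell(\varepsilon)\ge\frac{\varepsilon}{\Lambda(4+\log_2n)}\quad\text{for all small }\varepsilon>0 .$$

*(ii) For every $C\ge1$ there are $n$, a compact convex $20$-stable set $A\subset\mathbb R^n$ and a unit vector $\ell_0\in\mathbb R^n_+$ such that no $\ell\ge\ell_0$ with $\|\ell\|\le C$ satisfies $\delta_A^\ell(\varepsilon)\ge\varepsilon/C$ for all small $\varepsilon>0$.*

*Proof.* (i) Put $k_0=\ell_0+n^{-1/2}(1,\dots,1)$. Choose $k_1,k_2,\ldots\in\mathbb R^n_+$ successively so that $(k_s,2\Lambda k_{s+1})$ is admissible and $\|k_{s+1}\|\le\|k_s\|/2$. For $p=\lceil1+\frac12\log_2n\rceil$ we have $\|k_p\|\le n^{-1/2}$, hence $k_p\le k_0$.

Let $\ell=k_0+\dots+k_{p-1}$. Then $\ell\ge\ell_0$, $\|\ell\|\le4$, and $(k_s,2\Lambda\ell)$ is admissible for $0\le s<p$. By (2), $(\ell,2\Lambda p\,\ell)$ is admissible. Since $2p\le4+\log_2n$, the assertion follows.

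(ii) Fix $R>3(12C)^2$ and let $I=V_R\cup V_R'$. Take the finitely many tests (9) and (10) for this $R$, normalized as in (4). Put $\ell_0=|I|^{-1/2}\sum_{j\in I}e_j$, and let $\kappa>0$ be the least right-hand side of these tests at $m=\ell_0$.

Form a finite list in which each test occurs $L\ge(3C/\kappa)^2$ times. The list is proper, and its associated set $A$ lies in a finite-dimensional space. As in the proof of Theorem 4.1(i), $A$ is $20$-stable.

Suppose that $\ell\ge\ell_0$, $\|\ell\|\le C$ and $\delta^\ell_A(\varepsilon)\ge\varepsilon/C$ for small $\varepsilon$. Proposition 3.2, with $m=\ell$ and $t=\varepsilon/(2C)$, gives
$$\langle\theta_i,\ell\rangle\le6C\big(\Phi_i(\ell)+\pi_i(\ell)\big)\quad\text{for all } i .$$
By (8), each test occurs at some position $i$ with
$$\pi_i(\ell)\le3C/\sqrt L\le\kappa\le\Phi_i(\ell).$$
Hence $(\ell,12C\ell)$ satisfies (9) and (10). Lemma 4.1(ii) gives $R\le3(12C)^2$, a contradiction. ■

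**Remark 1** Statement (ii) of Theorem 4.2 implies (D), so the two are equivalent. Given $q$, take any $A$ and $\ell_0$ as in (ii) with $C=60q^2$. For each vector of $\mathbb R^n_+$ of norm at most $1$, round its coordinates up to multiples of $n^{-1/2}$ and add $\ell_0$. This produces a finite set $V$ of vectors of norm at most $3$. For $v,v'\in V$, draw an arc $v\to v'$ if $(v,60q\,v')$ is admissible.

A sum of at most $q$ vertices has norm at most $3q$, so it forms an admissible pair with some $m$ of norm at most $60q$. Any $v'\in V$ with $m\le60q\,v'$ is a common out-neighbour of these vertices.

If there were a directed cycle of length at most $q$, the sum $\ell$ of its vertices would satisfy $\ell\ge\ell_0$ and $\|\ell\|\le3q$. By (2), the pair $(\ell,60q^2\ell)$ would be admissible, contrary to (ii).

## 5. Conclusions

For bounded sets in Banach lattices, stability under all order-Lipschitz perturbations is characterized by a condition with two vectors, one measuring the perturbation and the other the displacement of efficient points. Order containment uses one vector for both purposes. For weakly compact sets the two conditions agree when the cone has interior points. In $l^2$ they differ even for convex sets, and neither a change of $\ell$ nor a rate of higher order removes the difference.

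In $\mathbb R^n$ the cost of using one vector is unbounded and at most logarithmic. We have not determined its exact growth. We have also not treated the local containment condition which Bednarczuk (2003) uses for order-calmness.
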